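# AGGREGATION OF BOOLEAN FORMULAS INTO KNAPSACK EQUATIONS WITH FEW VARIABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that any Boolean formula in $n$ variables, however long, can be replaced in polynomial time by one knapsack equation in $5n+3$ nonnegative integer variables whose solutions project exactly onto the satisfying assignments. This rests on a sharper result: three variables suffice if the assignment may appear among the binary digits of a single coefficient. There are three applications. (i) The knapsack optimization problem in two variables, and the problem of running Euclid's algorithm halfway, are $NC^1$-hard under nonuniform projections. Hence neither has polynomial-size constant-depth threshold circuits unless $TC^0=NC^1$. (ii) A deterministic algorithm for integer programming in $k$ variables, running in time $2^{(1-\epsilon)k}$ times a polynomial, would imply that $NTIME[2^n]$ does not have polynomial-size formulas. (iii) Knapsack equations in $k$ variables cannot be compressed in polynomial time to $k^{O(1)}$ bits unless $NP\subseteq coNP/poly$.

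Keywords: integer programming, aggregation, knapsack problem, Euclidean algorithm, parallel complexity.

## Section 1. Introduction

A knapsack equation in $k$ variables poses the following question:

Is there a $y\in\mathbb Z_+^k$ with

$$\sum_{j=1}^k a_jy_j=a_0\ ?\tag{1.1}$$

The data are positive integers written in binary, and the variables have no explicit upper bounds.

Following work of Bradley [71] and others, Kannan [80] showed that a system of linear equations in $n$ nonnegative integer variables can be reduced in polynomial time to (1.1) with $k=n+1$. The number of equations has no effect on $k$. This let him conclude that a polynomial algorithm for knapsack problems with a fixed number of variables would extend to such systems. Hirschberg and Wong [76] had found an algorithm for two variables, and Lenstra [83] later found one for every fixed number.

The classical schemes lose this property once the constraints are not linear equations. Each inequality costs a slack variable, and each logical connective costs an auxiliary one. We therefore ask how much a knapsack equation can express when only its coefficients are allowed to grow with the constraints.

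We show that it can express every Boolean formula. In Section 2 we turn a formula $F(x_1,\dots,x_n)$, in polynomial time, into an equation

$$Ny_1+(N+1)y_2+\big(N+b(x)\big)y_3=a_0\tag{1.2}$$

that is solvable in nonnegative integers exactly when $F(x)=1$. The numbers $N$ and $a_0$ do not depend on $x$. Each binary digit of $b(x)$ is fixed in advance to be $0$, $1$, some $x_i$ or some $1-x_i$. Thus the reduction does no computation on $x$: the formula is evaluated entirely by whoever solves (1.2). In Section 3 we make the $x_i$ unknowns and obtain an ordinary knapsack equation in $5n+3$ variables. In particular this covers any number of linear or polynomial inequalities in $n$ zero-one variables, joined by any Boolean formula.

The main application concerns the parallel complexity of integer programming in fixed dimension. It is a long-standing question whether Euclid's algorithm, or integer programming in the plane, can be parallelized (Deng [89]; Greenlaw, Hoover and Ruzzo [95]). Shallcross, Pan and Lin-Kriz [98] proved the two problems equivalent under $NC$ reductions. The earlier lower bounds known to us are of the kind that hold already for multiplication; see Allender, Saks and Shparlinski [01] for the greatest common divisor. Such bounds leave open that both problems lie in $TC^0$, as division and iterated multiplication do (Hesse, Allender and Barrington [02]). Section 4 shows that both are $NC^1$-hard, and that this is true even of the problem of Hirschberg and Wong. Sections 5 and 6 draw conclusions about exponential-time algorithms and about compression.

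We do not prove that the planar problem is $P$-complete. We obtain no hardness result for the greatest common divisor itself, and no polynomial-time aggregation of general circuits.

Two earlier constructions are close in spirit. Jansen, Ohnesorge and Pirotton [25] store a table in very large coefficients and look up an entry with logarithmically many variables. Applied to a truth table, that method needs coefficients of exponential length. Nguyen and Pak [17] prove hardness of quantified problems in fixed dimension by designing a continued fraction and then computing its value. We need the opposite direction: to prescribe the digits of a number and still control its continued fraction.

The first step of our proof, Claim 2.3, is a version of the commutator method of Barrington [89]. Related simulations by small matrices and continuants are due to Ben-Or and Cleve [92], Robinson [93], and Bringmann, Ikenmeyer and Zuiddam [18]. The last step uses the classical determinant formula for Padé approximants. We prove what we need of both.

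We use the following notation.

- $\mathbb Z_+^k$ is the set of vectors with $k$ nonnegative integer components.
- A *formula* is a Boolean expression in $\wedge,\vee,\neg$. Its size $s$ is its number of symbols, and we assume $1\le n\le s$.
- A *literal* is one of $0$, $1$, $x_i$, $1-x_i$.
- $NC^1$ is the class of languages having formulas of polynomial size.
- $TC^0$ is the class of languages, or functions, having constant-depth threshold circuits of polynomial size. Both classes are taken nonuniformly.

## Section 2. Aggregation of a Formula into an Equation in Three Variables

**Theorem 2.1.** Given a formula $F(x_1,\dots,x_n)$, one can compute in polynomial time a power of two $R$ and a string of literals with the following properties. Put $N=R^2$, and for $x\in\{0,1\}^n$ let $b(x)$ be the value of the string as a binary numeral. Then $0<b(x)<N$, and $F(x)=1$ if and only if

$$Ny_1+(N+1)y_2+\big(N+b(x)\big)y_3=NR-N-1\tag{2.1}$$

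has a solution $y\in\mathbb Z_+^3$.

The theorem follows from a statement about the plane lattice

$$\Lambda(x)=\{(u,e)\in\mathbb Z^2:\ b(x)u+e\equiv0 \pmod N\}.$$

**Lemma 2.2.** One can compute in polynomial time a power of two $R$ and a string of literals such that, for every $x\in\{0,1\}^n$, we have $0<b(x)<N=R^2$ and:

(a) $\Lambda(x)$ contains a nonzero point with $|u|,|e|\le R/4$;

(b) every nonzero point of $\Lambda(x)$ with $|u|,|e|\le R$ has $ue>0$ if $F(x)=1$, and $ue<0$ if $F(x)=0$.

*Proof of Theorem 2.1 from the lemma.* Write $b=b(x)$. Suppose $F(x)=1$ and take the point in (a). By (b), after negating it if necessary, $u,e\ge1$. Put

$$y_1=R-u-e-\frac{bu+e}{N},\qquad y_2=e-1,\qquad y_3=u .$$

These are integers satisfying (2.1). Since $b<N$, we have $y_1\ge R-2(u+e)\ge0$.

Conversely, given a solution of (2.1), put $u=y_3$ and $e=y_2+1$. Then

$$Ny_1+(N+1)e+(N+b)u=NR .$$

Hence $(u,e)$ is a nonzero point of $\Lambda(x)$ with $u,e\ge0$ and $u+e\le R$. By (b), $F(x)=1$. □

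The plan for the lemma is as follows. We first express $F(x)$ through the signs of two consecutive minors of a tridiagonal matrix. We then find a Hankel matrix that is almost this tridiagonal matrix after its rows and columns are scaled. Finally we use the entries of the Hankel matrix as the digits of $b(x)$ in a large base. Multiplication by $b(x)$ then acts on digits as the Hankel matrix does, so cofactors of the matrix give an unusually short point of $\Lambda(x)$. Its two coordinates carry the signs of the two minors.

*Proof of Lemma 2.2.* By the balancing theorem of Spira [71], a formula of size $s$ can be converted in polynomial time into an equivalent one of depth $O(\log s)$. Each of $\wedge,\vee,\neg$ can be expressed in depth at most two by the operation $(g,h)\mapsto1-gh$ and the constant $1$. We may therefore assume that $F$ is built from literals by this operation alone and has depth $d=O(\log s)$.

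Call a number *admissible* if it equals $2^i3^j$ with integers $|i|\le1$ and $|j|\le d$. For numbers $\alpha_0,\alpha_1,\dots$, let $J_j$ be the $j\times j$ tridiagonal matrix with diagonal $\alpha_0,\dots,\alpha_{j-1}$ and with all entries next to the diagonal equal to $1$. Put $K_j=\det J_j$.

**Claim 2.3.** One can compute in polynomial time $r\ge1$ and $\alpha_0(x),\dots,\alpha_r(x)$, each an admissible number times a literal, such that for all $x\in\{0,1\}^n$

$$|K_r|=|K_{r+1}|=1,\qquad K_rK_{r+1}=1-2F(x).\tag{2.2}$$

*Proof.* Let

$$U(z)=\begin{pmatrix}1&z\\0&1\end{pmatrix},\quad L(z)=\begin{pmatrix}1&0\\z&1\end{pmatrix},\quad T(z)=\begin{pmatrix}z&-1\\1&0\end{pmatrix},\quad D=\begin{pmatrix}2&0\\0&1/2\end{pmatrix}.$$

For $g\in\{0,1\}$, direct multiplication gives

$$D^{g}=U(g)L(g)U(-g/2)L(-2g),\qquad D^{-g}=L(2g)U(g/2)L(-g)U(-g).\tag{2.3}$$

Since $DU(z)D^{-1}=U(4z)$, we have for $g,h\in\{0,1\}$

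$$U\big(z(1-gh)\big)=U(z)\,D^{g}\,U(-zh/3)\,D^{-g}\,U(zh/3).\tag{2.4}$$

Let $f=1-gh$ be a subformula of $F$. By (2.3) and (2.4), $U(zf)$ is a product of eleven matrices $U(\cdot)$ or $L(\cdot)$, whose arguments are constant multiples of $1$, $g$ or $h$. The constants are among $z,\pm z/3,\pm1,\pm2,\pm1/2$. Transposition gives the same conclusion for $L(zf)$.

Start from $L(1-2F)=L(1)L(-2F)$ and apply these substitutions for $d$ rounds. We obtain a product of at most $2\cdot11^d$ factors $U(\pm c\lambda)$ or $L(\pm c\lambda)$, with $c$ admissible and $\lambda$ a literal. Now apply, in this order,

$$\begin{aligned}
L(z)&=-T(0)\,U(-z)\,T(0),\\
U(-c\lambda)&=U\big(c(1-\lambda)\big)\,U(-c),\\
U(-c)&=T(0)\,T(1/c)\,\big(T(c)T(1/c)\big)^2,\\
U(c\lambda)&=-T(c\lambda)\,T(0).
\end{aligned}$$

The first, second and fourth identities are immediate. For the third, $T(c)T(1/c)$ has determinant $1$ and trace $-1$, so its cube is the identity. The right side is therefore $T(0)T(c)^{-1}$, which equals $U(-c)$ because $T(c)=U(c)T(0)$.

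Reciprocals of admissible numbers are admissible, and $1-\lambda$ is a literal. We have thus written

$$L\big(1-2F(x)\big)=\pm\,T(\alpha_r)\cdots T(\alpha_1)T(\alpha_0)$$

with $\alpha_j$ of the required form and $2\le r+1\le20\cdot11^d$. This bound is polynomial in $s$.

With $K_0=1$ and $K_{-1}=0$, expansion along the last row gives $K_{j+1}=\alpha_jK_j-K_{j-1}$. Therefore

$$\begin{pmatrix}K_{r+1}\\K_r\end{pmatrix}=T(\alpha_r)\cdots T(\alpha_0)\begin{pmatrix}1\\0\end{pmatrix}=\pm\begin{pmatrix}1\\1-2F(x)\end{pmatrix}.\qquad\square$$

Put $\delta=2\cdot3^d$ and $W=\delta^2$, and define

$$w_{2j}=\delta\alpha_j\quad(0\le j\le r),\qquad w_{2j+1}=\delta\quad(0\le j<r).$$

Each $w_k$ is a literal times a positive integer not exceeding $W$. Let $E$ be the least power of two greater than $(r+1)!\,W^{r+1}$, and put

$$c_k=w_k\,E^{\lceil k^2/2\rceil}\qquad(0\le k\le2r).\tag{2.5}$$

For $j=r$ and $j=r+1$, let $H_j$ be the determinant of the integer Hankel matrix $(c_{p+q})_{0\le p,q<j}$.

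**Claim 2.4.** For every $x\in\{0,1\}^n$ and $j\in\{r,r+1\}$, the integer $H_j$ is nonzero and has the sign of $K_j$.

*Proof.* We have

$$\lceil(p+q)^2/2\rceil=p^2+q^2-\lfloor(p-q)^2/2\rfloor .$$

Divide row $p$ by $E^{p^2}$ and column $q$ by $E^{q^2}$. The sign of the determinant is unchanged, and the entry in position $(p,q)$ becomes

$$w_{p+q}\,E^{-\lfloor(p-q)^2/2\rfloor}.$$

For $|p-q|\le1$ this is the corresponding entry of $\delta J_j$. For $|p-q|\ge2$ it lies between $0$ and $W/E^2$.

Expand the determinant as a sum over permutations. Those that use only entries with $|p-q|\le1$ contribute $\delta^jK_j$, which has magnitude at least $1$ by (2.2). All the others together contribute at most $j!\,W^j/E^2<1$ in magnitude. □

We now define the numbers of the lemma. Let

$$C=WE^{2r^2},\qquad G=(r+1)!\,C^{r+1},$$

and let $M$ be the least power of four with $\sqrt M\ge8G$. Put

$$b(x)=\sum_{k=0}^{2r}c_kM^{2r-k},\qquad R=M^r\sqrt M,\qquad N=R^2=M^{2r+1}.\tag{2.6}$$

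Each $c_k$ is a literal times a fixed positive integer not exceeding $C$, and $C<M$. The terms of $b(x)$ thus occupy disjoint blocks of binary digits. Within a block, every digit is either $0$ or the literal belonging to that block. So $b(x)$ is given by a string of literals, and $b(x)<N$. Also $b(x)>0$, because $c_1=\delta E>0$.

As for sizes, $\log E=O(r(d+\log r))$ and $\log N=O(r^4\log E)$. Hence $R$ and the string can be written down in polynomial time.

**Claim 2.5.** For every $x\in\{0,1\}^n$, the lattice $\Lambda(x)$ contains a point $(u,e)$ with $0<|u|,|e|\le R/4$ such that $ue$ has the sign of $2F(x)-1$.

*Proof.* Let $v_0,\dots,v_r$ be the cofactors of the entries in the last row of $(c_{p+q})_{0\le p,q\le r}$. Set $c_k=0$ for $k$ outside $[0,2r]$, and put

$$\gamma_i=\sum_{j=0}^r c_{i+j}v_j\qquad(-r\le i\le2r).$$

By the cofactor identities,

$$v_r=H_r,\qquad\gamma_0=\dots=\gamma_{r-1}=0,\qquad\gamma_r=H_{r+1}.\tag{2.7}$$

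Moreover $|v_j|\le r!\,C^r\le G$ and $|\gamma_i|\le(r+1)C\cdot r!\,C^r=G$. Define

$$u=\sum_{j=0}^rv_jM^j,\qquad e=-\sum_{i=r}^{2r}\gamma_iM^{2r-i}.$$

Multiplying out and collecting the terms $c_kv_j$ with $k-j=i$, we find

$$b(x)\,u=\sum_{i=-r}^{2r}\gamma_iM^{2r-i}.$$

The terms with $i<0$ are multiples of $N$. Those with $0\le i<r$ vanish by (2.7). The rest add up to $-e$. Hence $(u,e)\in\Lambda(x)$.

Both $u$ and $-e$ are values at $M$ of integer polynomials of degree $r$, with coefficients of magnitude at most $G$. Their leading coefficients are the nonzero integers $H_r$ and $H_{r+1}$. In each case the lower terms have total magnitude at most

$$G\,\frac{M^r-1}{M-1}<M^r .$$

So $u$ has the sign of $H_r$, $-e$ has the sign of $H_{r+1}$, and

$$0<|u|,|e|\le2GM^r\le R/4 .$$

By Claim 2.4 and (2.2), $ue$ has the sign of $-K_rK_{r+1}=2F(x)-1$. □

Claim 2.5 gives part (a) of the lemma. For part (b), let $(u,e)$ be the point of the claim, and let $(u',e')$ be a nonzero point of $\Lambda(x)$ with $|u'|,|e'|\le R$. The defining congruence gives $ue'-u'e\equiv0\pmod N$. On the other hand,

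$$|ue'-u'e|\le R^2/2<N .$$

Hence $ue'-u'e=0$. So $(u',e')$ is a nonzero rational multiple of $(u,e)$, and $u'e'$ has the sign of $ue$. This proves Lemma 2.2, and with it Theorem 2.1. □

## Section 3. Aggregation of Zero-One Problems with Arbitrary Logical Constraints

We now treat the $x_i$ as unknowns. The only nonlinear terms in (2.1) are then the $n$ products $x_iy_3$, regardless of how often each $x_i$ occurs in $F$. We linearize them in the usual way (compare Glover [75]) and apply the following result.

**Theorem 3.1** (Kannan [80], Theorems 2.1 and 2.2). For a matrix $A$ and a vector $h$ with positive integer entries, a row vector $\mu$ of positive integers can be computed in polynomial time such that $Ay=h$ and $(\mu A)y=\mu h$ have the same nonnegative integer solutions.

**Theorem 3.2.** Given a formula $F(x_1,\dots,x_n)$, one can compute in polynomial time a knapsack equation (1.1) in $k=5n+3$ variables whose solution set, projected onto the first $n$ coordinates, is exactly

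$$\{x\in\{0,1\}^n:\ F(x)=1\}.$$

*Proof.* Take $R$, $N$ and $b(x)$ from Theorem 2.1. Since the digits of $b(x)$ are literals, we can write $b(x)=\beta_0+\sum_i\beta_ix_i$ with integer coefficients. Since $0<b(x)<N$ on $\{0,1\}^n$, we have $\beta_0>0$ and $|\beta_i|<N$.

Consider the following system in the nonnegative integer variables $x_i,z_i,z_i',p_i,p_i'$ for $1\le i\le n$, and $y_1,y_2,y_3$:

$$z_i+z_i'-y_3=0,\tag{3.1a}$$

$$z_i+p_i-Rx_i=0,\tag{3.1b}$$

$$z_i'+p_i'+Rx_i=R,\tag{3.1c}$$

$$Ny_1+(N+1)y_2+(N+\beta_0)y_3+\sum_{i=1}^n\beta_iz_i=NR-N-1.\tag{3.1d}$$

In any solution, (3.1c) forces $x_i\in\{0,1\}$. If $x_i=0$, then $z_i=0$ by (3.1b). If $x_i=1$, then $z_i'=0$ by (3.1c), and so $z_i=y_3$. Thus $z_i=x_iy_3$, equation (3.1d) becomes (2.1), and $F(x)=1$.

Conversely, let $F(x)=1$ and let $y$ solve (2.1). Then $y_3\le R$, so

$$z_i=x_iy_3,\quad z_i'=(1-x_i)y_3,\quad p_i=x_i(R-y_3),\quad p_i'=(1-x_i)(R-y_3)$$

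are nonnegative and complete a solution of (3.1).

It remains to make the data positive. Equation (3.1b) plus twice (3.1c) reads

$$z_i+p_i+2z_i'+2p_i'+Rx_i=2R .$$

Add $N$ times each of these $n$ equations to (3.1d). The result is a consequence of (3.1) in which all $5n+3$ coefficients and the right side are positive integers. Append it to the system, and add $N$ times it to every equation of (3.1). The solution set is unchanged. All data are now positive, since every coefficient in (3.1) exceeds $-N$ and every right side is nonnegative. Theorem 3.1 finishes the proof. □

**Corollary 3.3.** The conclusion of Theorem 3.2, with the same $k=5n+3$, holds for any Boolean formula whose atoms are polynomial equations and inequalities in $x\in\{0,1\}^n$. Here the polynomials are given as lists of monomials with integer coefficients in binary.

*Proof.* On $\{0,1\}^n$ a monomial is a conjunction of variables. After moving negative terms to the other side, an atom compares two sums of binary numbers whose digits are constants or such conjunctions. Carry-save addition and comparison give a circuit of bounded fan-in and logarithmic depth for the atom. It can be built and unfolded into a formula in polynomial time. Substitute these formulas for the atoms and apply Theorem 3.2. □

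Because the projection onto $x$ is exact, any objective function of $x$ has the same optimum over the knapsack equation as over the original constraints.

## Section 4. The Parallel Complexity of the Knapsack Problem in Two Variables

A problem is *$NC^1$-hard under projections* if every language in $NC^1$ reduces to it in the following way. For each input length $n$ there is a string of literals, of length polynomial in $n$, whose value at $x$ encodes a Yes instance exactly when $x$ is in the language. Numbers are written in binary, with leading zeros allowed.

**Theorem 4.1.** Each of the following problems is $NC^1$-hard under projections.

(a) Decide a knapsack equation (1.1) in three variables.

(b) Given positive integers $a_0,a_1,a_2,c_0,c_1,c_2$, decide whether

$$\max\{c_1v_1+c_2v_2:\ a_1v_1+a_2v_2\le a_0,\ v\in\mathbb Z_+^2\}\ge c_0 .$$

(c) Given integers $N>b>0$, decide whether Euclid's algorithm, started on $(N,b)$, performs an odd number of divisions before the smaller number of its current pair is less than $\sqrt N$.

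*Proof.* Let $F$ be a polynomial-size formula for the inputs of length $n$. Take $R$, $N$ and $b=b(x)$ from Lemma 2.2, and put $a_0=NR-N-1$. The digits of $b$ and of $N+b$ are literals, and the other numbers are constants. Part (a) is now Theorem 2.1.

For (b), consider

$$\text{maximize }(N+1)v_1+(N+b)v_2\quad\text{subject to }Nv_1+(N+b)v_2\le a_0,\quad v\in\mathbb Z_+^2 .\tag{4.1}$$

If $y$ solves (2.1), then $v=(y_1+y_2,\,y_3)$ is feasible and has value $a_0+y_1\ge a_0$. Conversely, let $v$ be feasible with value at least $a_0$, and put

$$y_3=v_2,\qquad y_2=a_0-Nv_1-(N+b)v_2,\qquad y_1=v_1-y_2 .$$

These numbers satisfy (2.1). Feasibility gives $y_2\ge0$, and the bound on the value gives $y_1\ge0$. So the maximum in (4.1) is at least $a_0$ exactly when $F(x)=1$.

For (c), define the remainders and their multipliers by

$$\rho_{-1}=N,\quad\rho_0=b,\quad\rho_{j+1}=\rho_{j-1}\bmod\rho_j,$$

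$$t_{-1}=0,\quad t_0=1,\quad t_{j+1}=t_{j-1}+\lfloor\rho_{j-1}/\rho_j\rfloor\,t_j .$$

Induction on $j\ge0$ gives $t_j\ge1$ and

$$\rho_j\equiv(-1)^jt_jb\pmod N,\qquad t_j\rho_{j-1}+t_{j-1}\rho_j=N .$$

Let $j\ge0$ be least with $\rho_j<R$. This is the number of divisions in question. Since $\rho_{j-1}\ge R$, we have $t_j\le N/R=R$. Therefore

$$\big(t_j,\ (-1)^{j+1}\rho_j\big)$$

is a nonzero point of $\Lambda(x)$ with both coordinates of magnitude at most $R$. By Lemma 2.2(b), $j$ is odd exactly when $F(x)=1$. □

**Corollary 4.2.** Unless $TC^0=NC^1$, none of the following can be done by constant-depth threshold circuits of polynomial size:

- solving the knapsack optimization problem in two variables, and hence integer programming in any fixed dimension at least two;
- listing the remainders of Euclid's algorithm;
- finding a shortest nonzero vector of a plane lattice with a given integer basis.

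*Proof.* The first statement follows from Theorem 4.1(b). The second follows from (c), since such circuits can count the remainders that are at least $R$. For the third, $\Lambda(x)$ has the basis $(1,-b),(0,N)$. By Lemma 2.2(a), a shortest nonzero vector has length less than $R$. By Lemma 2.2(b), the signs of its coordinates determine $F(x)$. □

Integer programming in one variable needs only divisions and comparisons, and so lies in $TC^0$. Thus, if $TC^0\ne NC^1$, two is exactly the first dimension in which integer programming leaves $TC^0$.

Our construction places the answer in the middle of Euclid's algorithm and says nothing about its final output. For polynomials, Andrews and Wigderson [24] showed that the greatest common divisor can be computed by constant-depth arithmetic circuits. We leave open whether the greatest common divisor of integers, or the knapsack *equation* in two variables, is $NC^1$-hard.

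## Section 5. Aggregation and Exponential-Time Algorithms

A recent preprint (arXiv:2612.22721) announces an algorithm for integer programming whose running time is singly exponential in the number of variables. We show that making the base of the exponential small would settle an open problem of circuit complexity. The usual encoding of a formula does not show this, since it spends a variable on each connective.

We use the following theorem of Williams [14]. There is a constant $c$ such that, if for every fixed $a$ satisfiability of formulas with $n$ variables and size $n^a$ can be decided in deterministic time $O(2^n/n^c)$, then $NTIME[2^n]\not\subseteq NC^1$.

**Theorem 5.1.** Let $\ell$ denote the length of the input. Suppose that for some $\epsilon$ with $0<\epsilon<1/5$ there is a deterministic algorithm that either

(a) decides knapsack equations in $k$ variables in time $2^{(1/5-\epsilon)k}\ell^{O(1)}$, or

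(b) decides integer feasibility of linear inequalities in $k$ variables in time $2^{(1-\epsilon)k}\ell^{O(1)}$.

Then satisfiability of formulas of size $s$ in $n$ variables can be decided in time $2^{(1-\epsilon/2)n}s^{O(1)}$, and $NTIME[2^n]\not\subseteq NC^1$.

*Proof.* In case (a), the bound for satisfiability follows from Theorem 3.2.

In case (b) we linearize (2.1) with fewer variables and more inequalities. Assume $n\ge2$. Divide $\{1,\dots,n\}$ into $O(n/\log n)$ blocks of size at most $\lceil\log_2n\rceil$, and introduce one integer variable $z_B$ for each block $B$. For $\xi\in\{0,1\}^B$ put

$$\Delta_\xi(x)=\sum_{i\in B:\ \xi_i=0}x_i+\sum_{i\in B:\ \xi_i=1}(1-x_i).$$

With $\beta_i$ as in Section 3, impose $0\le x_i\le1$, $y\ge0$, $y_3\le R$,

$$Ny_1+(N+1)y_2+(N+\beta_0)y_3+\sum_Bz_B=NR-N-1,$$

and, for every $B$ and every $\xi\in\{0,1\}^B$,

$$-NR\,\Delta_\xi(x)\ \le\ z_B-\Big(\sum_{i\in B}\beta_i\xi_i\Big)y_3\ \le\ NR\,\Delta_\xi(x).\tag{5.1}$$

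Taking for $\xi$ the restriction of $x$ to $B$ forces $z_B=\big(\sum_{i\in B}\beta_ix_i\big)y_3$. This value satisfies (5.1) for all other $\xi$ too, because $|\beta_i|<N$ and $0\le y_3\le R$. By Theorem 2.1, the system has an integer solution exactly when $F$ is satisfiable. It has $n+O(n/\log n)$ variables and $O(n^2)$ inequalities, and it can be written down in polynomial time. The bound for satisfiability follows.

In either case the theorem of Williams gives the last assertion. □

## Section 6. An Incompressibility Result Using Aggregation

When its $k$ variables are restricted to $0$ and $1$, a knapsack equation can be replaced in polynomial time by an equivalent one of length $k^{O(1)}$. This was shown by Etscheid, Kratsch, Mnich and Röglin [17], using Frank and Tardos [87]. Negative results for integer programs with many constraints are due to Kratsch [13]. For the zero-one optimization problem with few distinct weights they are due to Heeger, Hermelin, Mnich and Shabtay [23]. Theorem 3.2 gives a negative result for (1.1) itself.

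**Theorem 6.1.** Unless $NP\subseteq coNP/poly$, there is no language $A$ and polynomial-time map that sends each knapsack equation in $k$ variables to a string of length $k^{O(1)}$, which lies in $A$ exactly when the equation is solvable.

*Proof.* Composing such a map with Theorem 3.2 would send every formula in $n$ variables to a string of length $n^{O(1)}$, lying in $A$ exactly when the formula is satisfiable. Fortnow and Santhanam [11] proved that such a compression of satisfiability implies $NP\subseteq coNP/poly$. □

Hermelin, Kratsch, Sołtys, Wahlström and Wu [15] grade problems of this kind by a hierarchy $MK[1]\subseteq MK[2]\subseteq\cdots$. Each level consists of the problems that reduce, in polynomial time and with polynomial growth of the parameter, to satisfiability of certain bounded-depth formulas parameterized by their number of variables. Theorem 3.2 puts no restriction on depth. The knapsack equation, parameterized by its number of variables, is therefore hard for every level of this hierarchy.

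## References

E. Allender, M. Saks and I. Shparlinski, "A lower bound for primality," Journal of Computer and System Sciences 62 (2001) 356-366.

R. Andrews and A. Wigderson, "Constant-depth arithmetic circuits for linear algebra problems," Proceedings of FOCS, 2024.

D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," Journal of Computer and System Sciences 38 (1989) 150-164.

M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," SIAM Journal on Computing 21 (1992) 54-58.

G. H. Bradley, "Transformation of integer programs to knapsack problems," Discrete Mathematics 1 (1971) 29-45.

K. Bringmann, C. Ikenmeyer and J. Zuiddam, "On algebraic branching programs of small width," Journal of the ACM 65:5 (2018).

X. Deng, "On the parallel complexity of integer programming," Proceedings of SPAA, 1989.

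M. Etscheid, S. Kratsch, M. Mnich and H. Röglin, "Polynomial kernels for weighted problems," Journal of Computer and System Sciences 84 (2017) 1-10.

L. Fortnow and R. Santhanam, "Infeasibility of instance compression and succinct PCPs for NP," Journal of Computer and System Sciences 77 (2011) 91-106.

A. Frank and É. Tardos, "An application of simultaneous diophantine approximation in combinatorial optimization," Combinatorica 7 (1987) 49-65.

F. Glover, "Improved linear integer programming formulations of nonlinear integer problems," Management Science 22 (1975) 455-460.

R. Greenlaw, H. J. Hoover and W. L. Ruzzo, Limits to Parallel Computation: P-Completeness Theory, Oxford University Press, 1995.

K. Heeger, D. Hermelin, M. Mnich and D. Shabtay, "No polynomial kernels for knapsack," arXiv:2308.12593 (2023).

D. Hermelin, S. Kratsch, K. Sołtys, M. Wahlström and X. Wu, "A completeness theory for polynomial (Turing) kernelization," Algorithmica 71 (2015) 702-730.

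W. Hesse, E. Allender and D. A. M. Barrington, "Uniform constant-depth threshold circuits for division and iterated multiplication," Journal of Computer and System Sciences 65 (2002) 695-716.

D. S. Hirschberg and C. K. Wong, "A polynomial-time algorithm for the knapsack problem with two variables," Journal of the ACM 23 (1976) 147-154.

"Integer programming in deterministic singly exponential time," preprint, arXiv:2612.22721 (2026).

K. Jansen, F. Ohnesorge and L. Pirotton, "A tight double-exponentially lower bound for high-multiplicity bin packing," arXiv:2512.02691 (2025).

R. Kannan, "Polynomial-time aggregation of integer programming problems," Memorandum UCB/ERL M80/2, University of California, Berkeley, 1980.

S. Kratsch, "On polynomial kernels for integer linear programs: covering, packing and feasibility," arXiv:1302.3496 (2013).

H. W. Lenstra, Jr., "Integer programming with a fixed number of variables," Mathematics of Operations Research 8 (1983) 538-548.

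D. Nguyen and I. Pak, "Short Presburger arithmetic is hard," Proceedings of FOCS, 2017.

D. Robinson, Parallel Algorithms for Group Word Problems, Ph.D. thesis, University of California, San Diego, 1993.

D. F. Shallcross, V. Y. Pan and Y. Lin-Kriz, "Planar integer linear programming is NC equivalent to Euclidean GCD," SIAM Journal on Computing 27 (1998) 960-971.

P. M. Spira, "On time-hardware complexity tradeoffs for Boolean functions," Proceedings of the Fourth Hawaii International Symposium on System Sciences (1971) 525-527.

R. Williams, "Nonuniform ACC circuit lower bounds," Journal of the ACM 61:1 (2014).
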